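# Learning Without a Clock: Decentralized Restless Bandits with Unobservable Collisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Up to $M$ players join a restless multi-armed bandit at unknown times. They have no common clock and do not communicate. Players who choose the same arm receive unknown shares of its reward, and each sees only its own share. Liu, Liu and Zhao asked how to achieve logarithmic regret in this setting. We show that it cannot be achieved uniformly in the join times, even with three players, i.i.d. arms, and collisions that destroy no reward. When collisions may also destroy reward, we determine the optimal regret up to a fixed power for every $M\ge4$. It is the fractional iterate of the logarithm of order $1/\lfloor M/2\rfloor$. For four players this is a function $G$ with $G(G(t))=\log t$, which outgrows every power of $\log t$. The matching policy tolerates adversarial sharing and arbitrary evolution of passive arms. With a common clock, polylogarithmic regret is achievable.

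## I. Introduction

### A. Multi-Armed Bandit with Distributed Players

In a multi-armed bandit, a player repeatedly chooses among $N$ arms with unknown reward statistics. Its regret is the reward lost by not knowing the best arm. The optimal order of regret is $\log t$ for i.i.d. rewards [1] and for rested Markovian rewards [2]. Against the best fixed arms, this order is also achievable for restless arms, which keep changing when they are not played [3], [4]. It remains achievable when distributed players share the arms and may collide [5], [6].

Liu, Liu and Zhao [3] combined these features. They obtained logarithmic regret on restless arms for players who join at different times and have neither global timing nor pre-agreement. Their policy needs a colliding player to see the true state of its arm. In [3, Sec. III-D] they leave open the case in which collisions are unobservable and a player sees only its own share of the reward.

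### B. Unobservable Collisions without Global Timing

The answer depends on whether the bound must be uniform in the join times. If an additive term may depend on them, logarithmic regret is achievable (Theorem 4). Such a bound gives little control over a system that players may enter at any moment. We therefore focus on uniform bounds, as in [9].

*1) Lower bounds.* Logarithmic regret is impossible with three players, even when the colliding players together receive the whole reward. When collisions can destroy reward and $M\ge4$, an achievable regret $G$ must satisfy
$$(G^4)^{\circ k}(t)\ge\log t,\qquad k=\lfloor M/2\rfloor,$$
where $\circ k$ denotes $k$-fold composition.

The reason is as follows. A player who has used the best arm for $t$ slots needs about $\log t$ slots to become sure that something has changed. Newcomers who arrive during this delay never see the full reward, and they mistake their shares for it. Three newcomers then hide the truth from one another until two of them step away in the same slot.

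With clock offsets of size $n$, such a coincidence takes about $\sqrt n$ absences. A player who believes that it is alone can afford only $G(a)$ absences by age $a$. The misunderstanding thus lasts until $G(a)^2\approx n$. Two more players can join during this much longer period, and the argument repeats.

*2) A matching policy.* If $G^{\circ k}(t)\ge\log t$, we construct a policy whose regret is a fixed power of $G$. All players run the same policy. They need no identities, common randomness or common arm labels, and they know only an upper bound on their number.

### C. Related Work

Logarithmic regret without collision sensing is known for synchronized players when collisions yield no reward [8]–[10]. Shi and Shen [11] allow nonzero collision rewards. Their basic model has a common clock and requires every collided mean to be below every collision-free mean. Xu et al. [12] study selfish players who share rewards. See [13] for a survey.

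The closest result is that of Boursier and Perchet [9]. They obtain logarithmic regret uniformly in the entry times, without collision sensing, for i.i.d. arms, zero collision rewards and known remaining horizons. Fan et al. [14] also allow departures, with observed collisions and a known horizon. Liu and Sellke [15] prove tradeoffs between the regrets at different gaps when communication is impossible. Our lower bounds use only two fixed instances with large gaps.

We borrow several ideas. Growing epochs are used in [3], and random reseating in [3], [6], [7]. The $\sqrt n$ cost of meeting across an unknown offset is known from radio synchronization [16], and the value of a global clock in contention resolution is studied in [17]. The proof of Theorem 2 uses hypercontractivity in the sense of [18]. Fractional iteration is classical [19] and has appeared in circuit complexity [20]. To our knowledge it has not previously appeared as an optimal regret rate.

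### D. Applications

In dynamic spectrum access, two transmissions on one channel may both succeed at reduced rates, or the stronger one may capture the channel. A device that measures only its own throughput can then confuse a good shared channel with a mediocre free one. Our results show that broadcasting the time changes the order of the cost of learning in such a network.

### E. Notations and Organization

Logarithms are natural, and intervals are sets of integers. A *rate function* is a nondecreasing unbounded function $G:\mathbb N\to\mathbb N$ with $G(t)=t^{o(1)}$. We write $G^c$ for its $c$th power and $G^{\circ k}$ for its $k$th iterate. Throughout, $k=\lfloor M/2\rfloor$.

Sec. II gives the model and the lower bounds. Sec. III gives the policy and the optimal order. Sec. IV concludes, and the appendices contain the proofs.

## II. Lower Bounds

### A. Problem Formulation

There are $N$ arms and $M<N$ potential players. Player $j$ joins in slot $\tau_j\in\{1,2,\dots,\infty\}$ and never leaves. Its *age* in slot $s$ is $s-\tau_j+1$. Let $m(s)$ be the number of players present.

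In each slot a player plays one arm or stays idle. Its choice depends on its age, its own past actions and rewards, and private randomness. It does not know $s$, the join times, or a horizon. Our policy uses idling, as does one of the policies in [8]. The lower bounds hold with or without it.

Arm $i$ has a state $X_i(s)$ in a finite subset of $[0,1]$. If the arm is played in slot $s$, its next state has law $P_i(X_i(s),\cdot)$ given the whole history and the players' next choices. Here $P_i$ is an unknown irreducible transition matrix. If the arm is not played, its next state is arbitrary.

A player who is alone on arm $i$ receives $X_i(s)$. Colliding players receive nonnegative shares whose sum is at most $X_i(s)$. The sharing rule is *lossless* if equality always holds. A player observes only what it receives. Shares and passive transitions may depend on the whole history, but not on random choices that have yet to be made. This covers both restless models and both collision models of [3].

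For the analysis, order the stationary means as $\mu_1\ge\dots\ge\mu_N$. As in the logarithmic bounds of [3], the players know bounds on the gaps and on the mixing. Specifically, they know $\Delta\in(0,1/(4MN)]$ and $H\ge1$ such that:

- $\mu_i-\mu_{i+1}\ge\Delta$ for $i\le M$;
- for each $i$, the equation $h_i(x)-P_ih_i(x)=x-\mu_i$ has a solution with $\max h_i-\min h_i\le H$.

Every finite irreducible chain satisfies the second condition for some $H$, and $H=1$ suffices for i.i.d. arms.

With $R(t)$ the total reward of all players by slot $t$, the regret is
$$r(t)=\sum_{s=1}^t\sum_{i=1}^{m(s)}\mu_i-\mathbb E R(t).$$
For i.i.d. arms, the benchmark is the optimal expected reward under known means and central control. A policy *achieves* $g$ if, for every arm model as above, $r(t)=O(g(t))$ uniformly in the join times and the sharing rule.

### B. General Sharing

**Theorem 1.** *Let $M\ge4$. If a policy achieves a rate function $G$, then $(G^4)^{\circ k}(t)\ge\log t$ for all large $t$. This holds even if the arms are i.i.d., the sharing rule is a fixed time-invariant one, and the players have distinct identities.*

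The proof is given in Appendix A.

### C. Lossless Sharing

The rule used in Theorem 1 destroys part of the reward. Logarithmic regret fails without this feature too.

**Theorem 2.** *Let $M\ge3$ and $0<\beta<1$. No policy achieves*
$$g(t)=\log t\cdot\exp\big((\log\log t)^\beta\big).$$
*This holds even if the arms are i.i.d., the sharing rule is lossless and time-invariant, and the players have distinct identities.*

The proof is given in Appendix B.

## III. A Policy with the Optimal Order

### A. The Epoch Structure

Fix a rate function $G$ and set
$$F=G^{120},\quad \varepsilon=\frac{\Delta}{24},\quad \rho=\frac{\varepsilon}{4M},\quad \theta=\frac{\rho^{2M-1}}{4N},\quad L=\Big\lceil \frac{2H^2}{\varepsilon^2}\log\frac4\theta\Big\rceil .$$

*Blocks.* A player divides its own time into blocks of $L$ slots. At the start of each block it draws an independent mark. The mark is *pause* with probability $\rho$, *probe $i$* with probability $\rho/N$ for each arm $i$, and *plain* otherwise.

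*Rounds.* The player runs epochs $\ell=1,2,\dots$. A round of epoch $\ell$ consists of $\ell$ blocks and is of one of two types.

- In a *survey*, the player plays arm $i$ throughout each block marked probe $i$. It is idle in all other blocks.
- In a *sitting round*, the player plays a chosen arm, called its *seat*. It is idle only in those slots of pause blocks that lie in a window.

*Windows.* An *origin* is the first slot after a survey or the first slot of an epoch. The slot of age $a$ lies in a *window* if
$$|a-o-q2^b|\le F(a) \tag{1}$$
for some origin of age $o\le a$ and some integers $b\ge0$ and $0\le q\le F(a)$.

*Records.* The player keeps a record $V_i$ for each arm. After each round it considers the non-pause blocks of that round in which it played $i$. If there are at least $\lceil\theta\ell\rceil$ of them, it takes the $\lceil\theta\ell\rceil$th largest of their average rewards. It raises $V_i$ to this value if the value is larger.

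A sitting round on arm $i$ is *deficient* if its reward per slot is below $\max(V_i,\Delta)-4\varepsilon$, with $V_i$ taken at the start of the round.

> **Epoch $\ell$ of a player**
>
> 1. Start without a seat. Set all records and a counter $n$ to zero.
> 2. Run a survey, increase $n$ by one, and set $j=\lfloor n/\ell^7\rfloor$. If $j=0$, repeat Step 2. If $j=M+1$, *abort* the epoch.
> 3. The *candidates* are the $j$ arms with the largest records. A player without a seat takes a uniformly random candidate. A player with a seat tosses a coin with heads probability $\ell^{-5}$. On heads it gives up its seat and takes a uniformly random candidate.
> 4. Run sitting rounds until one is deficient. Then go to Step 2.
>
> Unless aborted, the epoch ends immediately after its $\lceil\exp(\ell^{1/6})\rceil$th round. In either case the player gives up its seat and starts epoch $\ell+1$.

**Fig. 1.** The decentralized policy.

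Collisions can only lower rewards, so records are reliable lower estimates of the means. They become accurate once a small fraction of the blocks is free of collisions. The coin makes it unlikely that two competing players both abandon an arm. The windows let the other players on an arm see its full reward.

### B. Regret Analysis

**Theorem 3.** *Let $M\ge4$, and let $G$ be a rate function with $G^{\circ k}(t)\ge\log t$ for all large $t$. The policy of Fig. 1 has regret $O(G(t)^{300})$. The implied constant depends only on $M,N,\Delta,H$ and $G$.*

The proof is given in Appendix C. We have not optimized the exponent or the constants, which are very large.

To state the optimal order, define $\alpha(x)=x-1$ on $[0,1]$ and $\alpha(x)=1+\alpha(\log x)$ for $x>1$. For $a>0$ and large $t$, put
$$\log^{[a]}t=\alpha^{-1}(\alpha(t)-a).$$
Then $\log^{[1]}=\log$ and $\log^{[a]}\circ\log^{[b]}=\log^{[a+b]}$.

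**Corollary 1.** *Let $M\ge4$ and $\Lambda=\log^{[1/\lfloor M/2\rfloor]}$. Then $\Lambda^{300}$ is achievable and $\Lambda^{1/5}$ is not. Hence $\log^{[a]}$ is achievable for $a<1/\lfloor M/2\rfloor$ and is not achievable for $a>1/\lfloor M/2\rfloor$. In particular, no power of $\log t$ is achievable, while $\exp((\log t)^\beta)$ is achievable for every $\beta>0$.*

The proof is given in Appendix D.

### C. With Global Timing or Bounded Join Times

Both the missing clock and the late arrivals are needed for this behavior.

**Theorem 4.**

*(a) If the players know the global slot number, a variant of the policy achieves $(\log t)^{O(1)}$.*

*(b) Without global timing, there is a policy with $r(t)\le c_1\log t+c_2(d)$ whenever all $M$ players join by slot $d$. Neither the policy nor $c_1$ depends on $d$.*

The proof is given in Appendix E.

## IV. Conclusion

With unobservable collisions and no global timing, logarithmic regret cannot be guaranteed uniformly in the join times. For four or more players, the optimal regret is a fractional iterate of the logarithm up to a fixed power, and the order of the iterate changes with every second player. We have not determined the optimal order for $M\le3$ or for the class of lossless rules.

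## Appendix A. Proof of Theorem 1

We begin with facts used in both lower bounds. Arm 1 is i.i.d., and arm $i\ge2$ pays the constant $(N+1-i)/(4MN)$. A collision on an arm $i\ge2$ gives its whole reward to the highest-numbered player involved. A player is *absent* if it has joined and does not play arm 1. We regard each player's randomness as a seed drawn in advance. Suppose that the policy achieves $g$.

**(F1)** The expected regret of a slot is at least $\Delta$ times the probability of a collision in it. This holds because the arms are i.i.d. and all means are at least $\Delta$.

**(F2)** A player who plays alone has $O(g(a))$ expected absences by age $a$, since each absence costs at least $\Delta$.

**(F3)** Let player 1 join in slot 1. Suppose that each state of arm 1 has probability at least $p$, and that every share player 1 can receive there is a state of that arm. For $n\le t/4$ there is an $s\le t/2$ with the following property. If nobody else joins before $s$, then player 1 is absent at some time in $[s,s+n)$ with probability $O(p^{-n}ng(t)/t)$.

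To see (F3), apply (F2) to $\lfloor t/2n\rfloor$ disjoint intervals. In one of them, the lone player has absence probability $O(ng(t)/t)$. Fix its seed and its history before $s$. If some sequence of rewards on arm 1 causes an absence in the interval, then the lone run produces that sequence with probability at least $p^n$.

*The instances.* Let $Z_j(u)$, for players $j$ and slots $u$, be independent fair bits. In instance $\nu$, arm 1 has state $\frac1M\sum_{j=1}^MZ_j(u)$. In a collision on it, each player $j$ involved receives $Z_j(u)/M$. In instance $\nu'$, arm 1 is uniform on $\{0,1/M\}$.

We run the policy on $\nu$. The *virtual run* of player $j\ge2$ is obtained by feeding its policy $Z_j(u)/M$ on arm 1 and the full rewards of the other arms. Indexed by age, the virtual runs are independent lone runs on $\nu'$, and they are independent of the join times.

*The join times.* Put $n_{k-1}=G(t)^3$ and $n_{r-1}=G(n_r)^3$, so that $n_0=(G^3)^{\circ k}(t)$. As $t\to\infty$, all $n_r$ diverge and eventually $n_{r-1}\le n_r/2$. Suppose that $n_0\le(\log t)/(2M)$ for arbitrarily large $t$.

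By (F3) with $p=2^{-M}$, there is an $s\le t/2$ such that, with probability $1-o(1)$, player 1 stays on arm 1 throughout $I_0=[s,s+n_0)$. For $1\le r\le k-1$, let $I_r=[s+n_{r-1},s+n_r)$. Player 2 joins at a uniform time in $I_0$. For $1\le r\le k-1$, players $2r+1$ and $2r+2$ join at uniform times in $I_{r-1}$. All these times are independent.

Take $2\le j<j'$ with $j'\in\{2r+1,2r+2\}$. A given absence of $j$ and a given absence of $j'$ fall in the same slot with probability at most $1/|I_{r-1}|$. By (F2), the two virtual runs have a common absence before slot $s+n_r$ with probability
$$O\big(G(n_r)^2/n_{r-1}\big)=o(1).$$
So with probability $1-o(1)$ none of these coincidences occurs, and player 1 stays on arm 1 throughout $I_0$. We work on this event.

*Real and virtual runs agree.* During $I_0$, a newcomer on arm 1 collides with player 1, and a newcomer elsewhere is alone. Each therefore receives its virtual reward.

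Now let $r\ge1$. We show, slot by slot, that the players numbered $2r$ or higher follow their virtual runs through $I_r$. At most one of them is absent in any slot. Players $2r$, $2r+1$ and $2r+2$ have all joined, so at least two of them are on arm 1. Every player there receives its virtual reward. An absent member of the group can meet only lower-numbered players, so it also receives its virtual reward. This completes the induction.

There is thus a collision in every slot of $I_{k-1}\subset[1,t]$. By (F1), some choice of join times gives $r(t)\ge\Delta G(t)^3/4$, a contradiction. Hence $(G^3)^{\circ k}(t)>(\log t)/(2M)$ for all large $t$. Since $G$ is nondecreasing and unbounded, $(G^4)^{\circ k}(t)\ge\log t$ for all large $t$. ∎

## Appendix B. Proof of Theorem 2

Arm 1 is now Bernoulli$(1/2)$ in $\nu$ and Bernoulli$(1/4)$ in $\nu'$. A collision on it gives the reward to one of the two highest-numbered players involved, chosen by a fair coin. Only players 1, 2 and 3 join. Suppose that a policy achieves $g$.

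*The scales.* Let $A(a)$ be the sum of the expected numbers of absences of players 2 and 3 by age $a$, when each plays alone on $\nu'$. Take a large integer $n_*$ and put $\lambda=\lceil\exp(3(\log n_*)^\beta)\rceil$.

The progression $n_*\lambda^r$ makes $\Omega((\log n_*)^{1-\beta})$ steps inside $[n_*,n_*^2]$, and $A(n_*^2)=O(g(n_*^2))$. Hence some step, from $n$ to $n'=\lambda n$, has $A(n')-A(n)=o(\log n)$. Call an absence *late* if it occurs at an age in $(n,n']$, and let $K=\lfloor(\log n)/30\rfloor$. Alone on $\nu'$, each of the two players has more than $K$ late absences with probability $o(1)$.

Let $t=16^n$ and run the policy on $\nu$. By (F3), there is an $s\le t/2$ such that player 1 stays on arm 1 throughout $[s,s+2n)$ with probability $1-o(1)$. We force it to stay, which changes probabilities by $o(1)$. Players 2 and 3 join at independent uniform times in $[s,s+n)$.

*A reference law.* In each slot from $s$ on, write the state of arm 1 as $Z_2+Z_3$, where player $j\in\{2,3\}$ receives $Z_j$ if it plays that arm. Call the slot *tilted* if player 2 or 3 is alone on arm 1.

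In an untilted slot, we can take $(Z_2,Z_3)$ to have the law $Q$ with masses $1/2,1/4,1/4$ at $(0,0),(1,0),(0,1)$. In a tilted slot, the whole state is assigned to the lone player, and the pair has density at most 2 with respect to $Q$.

Define the virtual runs using $Z_2$ and $Z_3$. They give the real actions up to and including the first slot in which both players are absent. Let $\mathbb E_0$ denote expectation when all pairs are drawn independently from $Q$. Under this law, each virtual run is a lone run on $\nu'$.

For fixed join times, let $f_j\ge0$ be a function of player $j$'s seed and of finitely many values of $Z_j$. We claim that
$$\mathbb E_0[f_2f_3]\le\|f_2\|_{3/2}\,\|f_3\|_2. \tag{2}$$
For one slot, let $f\ge0$ have mean 1 and variance $v$ under Bernoulli$(1/4)$. The correlation of $Z_2$ and $Z_3$ is $-1/3$, so
$$\|\mathbb E_0[f(Z_2)\mid Z_3]\|_2^2=1+v/9.$$
Since $f\le4$, Taylor's formula gives $\mathbb E_0f^{3/2}\ge1+3v/16$. Hence $\|f\|_{3/2}^2\ge1+v/4$. The conditional expectation is therefore a contraction from $L^{3/2}$ to $L^2$. This property extends to products by Minkowski's integral inequality. Averaging out the seeds and applying Cauchy–Schwarz gives (2).

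*Absences rarely fall where they matter.* Consider player 3 alone on $\nu'$. Let $W_a$ be the probability of more than $K$ late absences, given its seed and its first $a$ observations. This is a martingale in $[0,1]$ with mean $o(1)$.

Let $\sigma_a$ be the conditional standard deviation of $W_a-W_{a-1}$. It is known before the $a$th observation, and it vanishes when the player is absent. Put $\phi_a=\sigma_a+\mathbf 1\{\text{absent at age }a\}$ and $\psi_a=\|\phi_a\|_2$. Let $b_a$ be the probability that player 2, alone on $\nu'$, is absent at age $a$. Extend all of these by zero outside $[1,n']$. With $\Gamma=1+A(n')=n^{o(1)}$, we have $\sum b_a\le\Gamma$ and $\sum\psi_a^2\le\Gamma$.

For the virtual runs, (2) gives
$$S:=\sum_{u<s+n'}\mathbb E_0\big[\mathbf 1\{2\text{ is absent in slot }u\}\,\phi_{u-\tau_3+1}\big]\le\sum_u b_{u-\tau_2+1}^{2/3}\,\psi_{u-\tau_3+1}.$$
By Cauchy–Schwarz, the terms with $b\le n^{-3/7}$ contribute at most $\Gamma n^{-1/14}$. There are at most $\Gamma n^{3/7}$ other terms, and each has average at most $(\Gamma/n)^{1/2}$ over $\tau_3$. So the average $\bar S$ over the join times satisfies
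$$4^K\bar S\le2\cdot4^K\,\Gamma^{3/2}n^{-1/14}=o(1). \tag{3}$$

*Return to the real law.* Let $\zeta$ be the first slot in which both players are absent or one makes its $(K+1)$st late absence, capped at $s+n'$. A tilted slot can occur only from $s+2n$ on, and it requires a late absence. Thus at most $2K$ slots before $\zeta$ are tilted. On $\{u\le\zeta\}$, the history before slot $u$ therefore has density at most $4^K$ with respect to the reference law.

It follows that stopping by a common absence has probability at most $4^K\bar S$. Under the real law, $W$ has zero drift before $\zeta$ except when player 3 is alone on arm 1. In that case player 2 is absent, and the drift is at most $2\sigma_a$. Just before player 3's $(K+1)$st late absence, $W=1$. Stopping for this reason therefore has probability at most $o(1)+2\cdot4^K\bar S$. The same argument applies to player 2.

By (3), $\zeta=s+n'$ with probability $1-o(1)$. The two players then collide in all but $2K$ slots of $[s+2n,s+n')$. By (F1), some join times give $r(t)\ge\Delta n'/2$. But
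$$g(t)=O\big(n\exp(2(\log n_*)^\beta)\big)=o(n'),$$
a contradiction. ∎

## Appendix C. Proof of Theorem 3

Implicit constants depend only on $M,N,\Delta,H,G$. Decisions made at the same slot boundary are ordered by player number.

A player *holds* its seat until it gives it up, including during surveys. It *covers* arm $i$ in a slot if it is in a sitting round on $i$ and the slot is outside its windows.

### 1) Regular rounds

A block spent on arm $i$ is *inaccurate* if the average of the arm's states over the block differs from $\mu_i$ by more than $\varepsilon$. A round of $\ell$ blocks is *regular* if the following hold.

- **(R1)** Fewer than $\theta\ell$ of the non-pause blocks in which the player plays are inaccurate.
- **(R2)** At most $\varepsilon\ell$ blocks are marked pause or overlap a probe block of another player.
- **(R3)** For each $i$, at least $2\theta\ell$ blocks are marked probe $i$ and overlap only pause blocks of the other players.

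**Lemma 1.** *Given the past, a round of $\ell$ blocks is irregular with probability $O(e^{-c\ell})$, for some $c>0$. A regular round has the following properties.*

*(a) It raises no record $V_i$ above $\mu_i+\varepsilon$.*

*(b) If it is a survey or a sitting round on $i$, and no other player covers $i$ during it, then afterwards $V_i\ge\mu_i-\varepsilon$.*

*(c) If it is a sitting round on $i$, and no other player sits on $i$ during it, then its reward per slot is at least $\mu_i-3\varepsilon$.*

*(d) If it is a sitting round on $i$, then arm $i$ pays all players together at most $\mu_i+3\varepsilon$ per slot on average.*

*Proof.* In a block spent on arm $i$, with states $X_1,\dots,X_L$,
$$\sum_{s=1}^L(X_s-\mu_i)=h_i(X_1)-P_ih_i(X_L)+\sum_{s=2}^L\big(h_i(X_s)-P_ih_i(X_{s-1})\big).$$
The first difference is at most $H$ in absolute value. The sum is a martingale whose increments have range at most $H$. By the Azuma–Hoeffding inequality, the block is inaccurate with conditional probability at most $2\exp(-\varepsilon^2L/2H^2)\le\theta/2$, whatever its first state. A second application of the inequality handles (R1).

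Conditions (R2) and (R3) concern only marks. A block overlaps at most two blocks of each other player. So each block after the first is counted in (R2) with probability at most $\varepsilon/2$, and in (R3) with probability at least $4\theta$. These indicators are independent along the even blocks and along the odd blocks. Hoeffding's inequality gives the probability bound.

Property (a) follows from (R1), since shares never exceed states. For (b), the player is alone on $i$ in the blocks of (R3), and more than $\theta\ell$ of them are accurate. For (c) and (d), discard the at most $2\varepsilon\ell$ blocks counted in (R1) and (R2). ∎

### 2) Seats are among the best arms

Call the $M$ best arms *good*. A *vacancy* occurs when a good arm loses its last holder. A *fill* occurs when a good arm with no holder gains one. In any period,
$$\#\text{fills}\le M+\#\text{vacancies}. \tag{4}$$

A coin toss is *solitary* if the tossing player is the only holder of a good arm. It is *promising* if some candidate is a good arm with no holder. A promising toss in epoch $\ell$ produces a fill with conditional probability at least $\ell^{-5}/M$.

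For an integer $x$, let $E_x$ be the event that the following hold for every player.

- **(E1)** It has at most $x^2$ irregular rounds, and none in epochs $\ell\ge x^2$.
- **(E2)** For every $\ell$, during its surveys of epoch $\ell$, players in epochs $\ell$ or higher obtain at most $2M(M+1)\ell^2+x^2$ heads. Its own tosses are included.
- **(E3)** The first $\lfloor\ell^{7/2}\rfloor$ solitary tosses of its epoch $\ell$, taken together over all $\ell$, give at most $x^2$ heads.
- **(E4)** If its epoch $\ell\ge x^2$ has at least $\ell^7/2$ promising tosses, then the first $\lceil\ell^7/2\rceil$ of them produce at least $\ell^2/(4M)$ fills.

For some $c'>0$,
$$\Pr(E_x^c)=O(e^{-c'x^2}). \tag{5}$$
Indeed, if successive events have conditional probabilities summing to at most $\lambda$, then their number $K$ satisfies $\mathbb E2^K\le e^\lambda$. For (E1), use Lemma 1 and the bound on the number of rounds in an epoch. For (E2), take $\lambda=M(M+1)\ell^2$, since each relevant player tosses at most once during a survey. For (E3), take $\lambda=\sum\ell^{-3/2}$. Condition (E4) follows from the Chernoff bound.

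From now on $x\ge x_0$, where $x_0$ is a sufficiently large constant, and we work on $E_x$.

**Lemma 2.** *No epoch $\ell\ge x^6$ is aborted. A seat held in slot $s$ of such an epoch is among the $m(s)$ best arms.*

*Proof.* In such an epoch let $S=\{i:V_i>\mu_{m+1}+\varepsilon\}$, where $m$ is the current number of players. This set grows with time and consists of the arms with the largest records. By Lemma 1(a), it is contained in the $m$ best arms.

Say that the epoch *overshoots* if $j>|S|$ in Step 2. It suffices to rule this out. Consider the first overshoot in any epoch of index at least $x^6$. All counts below stop at that moment.

We use two bounds for $\ell\ge x^2$. First, by (E2), all epochs of index below $\ell$ together contain $O(\ell^3)$ heads. Second, at most $M(\max(\ell,x^6)+2)$ epochs end during any given epoch $\ell$. This is because an epoch of index at least $\max(\ell,x^6)$ has not been aborted, so it is at least as long as the given one.

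*Each epoch $\ell\ge x^2$ has $O(\ell^3)$ solitary tosses.* A toss of a player $A$ follows a deficient round and a survey. Suppose that the toss is solitary. A good arm has mean at least $\Delta$. By Lemma 1(a) and (c), another player $B$ therefore sat on $A$'s seat during the deficient round. Player $B$ gave up that seat before $A$'s toss. Different solitary tosses of $A$ give different such departures.

By the two bounds above, only $O(\ell^3)$ departures are due to the end of an epoch or to a head in an epoch below $\ell$. In the remaining case, $B$ ran a survey of at least $\ell$ blocks after sitting on the arm. Its toss therefore came after $A$'s deficient round, and so during $A$'s survey. By (E2), there are $O(\ell^2)$ such heads. This proves the claim.

Now let $\ell\ge x^6$ be the overshooting epoch. *There are $O(\ell)$ vacancies during it.* Ends of epochs cause $O(\ell)$ of them, and heads in epochs below $x^2$ cause $O(x^6)$. Every other vacancy is a head at a solitary toss. By the claim, that toss is counted in (E3), so there are at most $Mx^2$ of these.

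The overshoot occurs when the counter reaches $(j+1)\ell^7$ for some $j\ge0$. Since $S$ grows and there was no earlier overshoot, $|S|=j$ after each of the preceding $\ell^7-1$ surveys. Discard those that contain a vacancy or end in a solitary toss. At least $\ell^7/2$ remain.

At the end of a remaining survey, the player has no seat or shares its seat. So at most $m-1$ arms are held, and one of the $m$ best arms has no holder. As there was no vacancy, this arm had no holder throughout the survey. By Lemma 1(b), it belongs to $S$.

For $j=0$ this is a contradiction. For $j\ge1$ the candidates are exactly $S$, so all the remaining tosses are promising. By (E4), there are at least $\ell^2/(4M)$ fills, which contradicts (4). ∎

### 3) Which collisions can persist

A holder of arm $i$ is *blind* if $V_i<\mu_i-\varepsilon$, and *informed* otherwise. A *blind spell* of $i$ is a maximal interval in which $i$ has a blind holder. Records only increase within an epoch, so a blind spell starts only when a player takes a seat.

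A round is *eventful* if it is a survey, is deficient, is irregular, is the last of its epoch, or ends its player's blindness.

Let $z\ge x$ be an integer. By Lemma 2, a player of age at most $e^z$ is in an epoch of index at most $z^6+1$. An epoch $\ell$ has $O(\ell^7)$ surveys. Between consecutive surveys, at most one round is deficient and at most one ends blindness. Thus the player has begun $O(z^{48})$ eventful rounds, and each of its rounds has at most $W=2Lz^6$ slots.

**Lemma 3.** *Let $J$ be an interval of $6W$ slots. Suppose that every player who holds $i$ at some time in $J$ has age at most $e^z$, and is in no eventful round, throughout $J$. Then the holders do not change during $J$. If there are several, all are blind. If some holder is blind, then at least two holders cover $i$ at some time in $J$.*

*Proof.* Seats and blindness change only after eventful rounds. Suppose that $A$ is an informed holder and $B$ is another holder. Let $J'$ be the union of $A$'s complete rounds in $J$, so that $|J'|\ge4W$.

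Player $A$ receives at least $(\mu_i-5\varepsilon)|J'|$ there. By Lemma 1(d), $B$ receives at most $8\varepsilon|J'|$. But no round of $B$ is deficient, so $B$ receives at least $20\varepsilon(|J'|-2W)\ge10\varepsilon|J'|$. This is a contradiction.

Finally, each blind holder completes a regular round in $J$ and stays blind. By Lemma 1(b), another holder covers $i$ during that round. That holder is blind too, and the same reasoning applies to it. ∎

The $O(z^{48})$ eventful rounds have length $O(z^6)$ each. So any $z^{55}$ consecutive slots contain $6W$ consecutive slots free of them. This gives the form of Lemma 3 that we use.

**(★)** *Consider $z^{55}$ consecutive slots of a blind spell of $i$, and suppose that the players who hold $i$ there have age at most $e^z$ throughout. Then in one of these slots all holders are blind, and two distinct players each cover $i$ while blind at some time in the interval.*

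### 4) The length of a blind spell

Let $\Psi(u)=\min\{n:G(n)\ge u\}$, so that $\Psi(u)\le n$ exactly when $u\le G(n)$. For large arguments, $\Psi$ exceeds any fixed power, and $G(n)\ge G(G(n))\ge\log n$ because $k\ge2$. Fix a large $t$ and set
$$y=\max\big(\Psi(x),\lceil\log t\rceil\big),\qquad U=\max\big(\lceil e^x\rceil,G(t)\big).$$
Up to slot $t$, all ages are at most $e^y$. The hypothesis $G^{\circ k}\ge\log$ gives
$$y\le\Psi^{\circ(k-1)}(y)\le U. \tag{6}$$

**Lemma 4.** *A blind spell has at most $U^{119}$ slots in $[1,t]$.*

*Proof.* Truncate a blind spell of arm $i$ at $t$, and renumber the slots so that it starts at 0. Let $\Pi(n)$ be the set of players who hold $i$ at some time in $[0,n]$. We show that a longer spell would involve more than $M$ players.

**(O)** *Suppose that the spell contains $[0,n]$, that $n\ge z^{55}$, and that the members of $\Pi(n)$ have age at most $e^z$ there. Then each has an origin in $[0,n]$.*

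A member without such an origin holds $i$ throughout $[-1,n]$, within one epoch. It is informed in slot $-1$ and hence throughout. This contradicts (★).

**(S)** *Let $v\ge y$. Suppose that the spell contains $[0,6v]$ and that the members of $\Pi(6v)$ have age at most $e^{2G(v)}$ there. Then*
$$|\Pi(6v)|\ge|\Pi(G(v)^{119})|+2.$$

Put $z=2G(v)$ and $n=G(v)^{119}$, so that $z^{55}\le n\le v$. Take a power of two $d\in[2v,4v)$, and let $J=[d,d+z^{55})$. By (O), each member of $\Pi(n)$ has an origin $o\in[0,n]$. In a slot $s\in J$, its age is at least $v$, and $|s-o-d|\le n\le F(v)$. By (1), it is in a window throughout $J$. The two covering players supplied by (★) therefore lie outside $\Pi(n)$.

**(B)** *If the spell contains $[0,y^{119}]$, then $|\Pi(y^{119})|\ge4$.*

Suppose that this set has at most three members.

*Case 1: all members have age below $2\Psi(y)$ throughout $[0,y^{119}]$.* We have
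$$\log(\Psi(y)-1)\le G(G(\Psi(y)-1))\le G(y),$$
so their ages are at most $e^{2G(y)}$. By (★), $|\Pi(G(y)^{119})|\ge2$. Then (S) with $v=y$ gives $|\Pi(6y)|\ge4$, a contradiction.

*Case 2: some member $A$ reaches age $2\Psi(y)$.* Its age is then at least $\Psi(y)$ throughout $[0,y^{119}]$, so its value of $F$ is at least $y^{120}$. By (O), and by (1) with $q=0$, player $A$ never covers $i$ in $[y^{55},y^{119}]$.

By (★), there are two other members $B$ and $C$, both in $\Pi(2y^{55})$. Let $B$ be at least as old as $C$. Take an origin $o\in[0,2y^{55}]$ of $B$ and a power of two $d\in[4y^{55},8y^{55})$. Let $a\ge y$ be the age of $B$ in slot $o+d$.

Up to slot $y^{119}$, the ages of $B$ and $C$ are at most $a^{120}$. They are therefore at most $e^z$, where $z=\min(120\,G(a),y)\ge x$. Consider the intervals
$$J_q=[o+qd,\;o+qd+y^{55}),\qquad1\le q\le z^{55}.$$
They lie in $[y^{55},y^{119}]$, and no round meets two of them. Players $B$ and $C$ have $O(z^{48})$ eventful rounds, so some $J_q$ meets none of these.

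Apply (★) to this $J_q$ with parameter $y$. The two covering players must be $B$ and $C$, so $C$ is a blind holder throughout $J_q$. Since $q\le z^{55}\le F(a)$, player $B$ is in a window during the first $z^{55}$ slots of $J_q$. These slots contain a complete regular sitting round of $C$ in which nobody else covers $i$. By Lemma 1(b), this round ends $C$'s blindness. It is thus eventful, a contradiction. This proves (B).

Now let $y_0=y$ and $y_{r+1}=\Psi(y_r)$. Start from (B) and apply (S) with $v=y_{r+1}$, noting that $G(v)\ge y_r\ge y$. By induction, if the spell contains $[0,y_r^{119}]$, then
$$|\Pi(y_r^{119})|\ge2r+4.$$
For $r=k-1$ the right side is $2k+2>M$. The lemma follows from (6). ∎

### 5) The regret

Call slot $s$ *perfect* if the players occupy the $m(s)$ best arms, one each. Let $I(t)$ be the number of imperfect slots up to $t$. By Lemma 2, each of them belongs to one of the following classes.

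1. Some player is in an epoch below $x^6$. There are $O(x^{12}e^x)$ such slots.
2. Some player is in an eventful round. There are $O(y^{54})$ such slots.
3. Some player is in a window. There are $O(y^{48})$ origins, and each produces $O(F(t)^2\log t)$ such slots.
4. Some arm is in a blind spell. There are $O(y^{48})$ spells, each of length at most $U^{119}$.
5. No round is eventful, and two informed players hold the same arm. By Lemma 3, these slots form $O(y^{48})$ intervals of length $O(y^6)$.

Hence $I(t)=O(U^{300})$ on $E_x$. Apply this with the least $x\ge x_0$ for which $E_x$ holds. By (5), this random integer has finite exponential moments of every order. Therefore $\mathbb EI(t)=O(G(t)^{300})$.

Finally, let $\chi_{i,s}$ indicate that slot $s$ is perfect and $i\le m(s)$. Arm $i$ is played in such a slot, so
$$\mathbb E\sum_{s\le t}\chi_{i,s}\big(\mu_i-X_i(s)\big)=\mathbb E\sum_{s\le t}\chi_{i,s}\big(h_i(X_i(s+1))-h_i(X_i(s))\big).$$
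The sum on the right telescopes over at most $I(t)+1$ runs of consecutive slots. Consequently,
$$r(t)\le M(1+H)\big(\mathbb EI(t)+1\big), \tag{7}$$
which proves the theorem. ∎

## Appendix D. Proof of Corollary 1

The function $\alpha$ is continuous, increasing, unbounded and piecewise smooth, with $\alpha'(x)\le\min(1,1/x)$. So for every $c>0$,
$$\alpha(x^c)-\alpha(x)=\alpha(\log\log x+\log c)-\alpha(\log\log x)\to0. \tag{8}$$
In particular, $\Lambda(t)=t^{o(1)}$.

Theorem 3 applies to $G=\lceil\Lambda\rceil$, extended by a constant to small arguments. On the other hand, for $G=\lceil\Lambda^{1/5}\rceil$ we eventually have $G^4\le\Lambda/2$. Then $(G^4)^{\circ k}(t)\le\frac12\log t$, and Theorem 1 excludes this $G$.

By (8), every fixed power of $\Lambda(t)$ has $\alpha$-value $\alpha(t)-1/k+o(1)$. The $\alpha$-values of $\log^{[a]}t$, $(\log t)^c$ and $\exp((\log t)^\beta)$ are $\alpha(t)-a$, $\alpha(t)-1+o(1)$ and $\alpha(t)+o(1)$, respectively. Comparing these values gives the remaining statements. ∎

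## Appendix E. Proof of Theorem 4

*(a)* In global slot $s$, use $\lceil\log s\rceil^{120}$ in place of $F(a)$, and count global slot 0 as an origin of every player. Lemmas 1–3, (★) and (O) do not depend on the choice of windows. Work on $E_x$, and consider a blind spell that starts in slot $s_0$.

If $s_0\ge e^x$, take $z=\lceil\log s_0\rceil+1$. Were the spell to contain $[s_0+z^{55},s_0+2z^{55})$, then by (O) every holder would be in a window there. This contradicts (★).

If $s_0<e^x$, take $z=x+1$ and a power of two $d\in[e^x,2e^x)$. Every player is in a window throughout $[d,d+z^{55})$, so the spell ends before slot $3e^x$.

The count in Appendix C now gives $I(t)\le(e^x\log t)^{O(1)}$. The claim follows from (5) and (7).

*(b)* Use the same blocks, surveys and records, without windows. Epoch $n$ has $R_n=2^{2^n}$ rounds of $\ell_n=D2^n$ blocks each, where $D$ is a large constant. The player resets its records and runs one survey. It then sits on a uniformly random arm among the $M$ with the largest records. After every deficient round it draws a new seat in the same way.

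Corresponding rounds of different players are shifted by fewer than $d$ slots. Count the blocks within $d$ slots of either end of a round in (R2), and omit them from (R3). For $n\ge n_0(d)$, the proof of Lemma 1 then applies to corresponding rounds, with $c$ independent of $d$.

Suppose that all rounds of epoch $n$ are regular. Every player learns all means to within $\varepsilon$ and identifies the $M$ best arms. A player alone on its seat is never deficient. Two players on arm $i$ cannot both be nondeficient. If they were, they would together receive at least $2\mu_i-11\varepsilon>\mu_i+3\varepsilon$ per slot of either player's round, contradicting Lemma 1(d).

After each sitting round, with conditional probability at least $M^{-M}$, every moving player picks a candidate that nobody else holds at that moment. The seats are then distinct and remain so. The expected number of imperfect slots in the epoch is therefore
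$$O(\ell_n)+O\big(R_n^2\,\ell_n\,e^{-c\ell_n}\big).$$
For large $D$, the second term is summable over $n$. The first term sums to $O(\log t)$ over the epochs begun by slot $t$. Epochs below $n_0(d)$ contribute a constant depending on $d$, and (7) completes the proof. ∎
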